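\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of Binary Optimality Under Multi-Level Point-Wise Leakage Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the release of a variable $U$ that should be informative about useful data $Y$, while each of its letters obeys a separate $\chi^2$ leakage budget with respect to hidden private data $X$. For an invertible leakage matrix and small budgets $\epsilon_1\geq\cdots\geq\epsilon_K$, a theorem of Zamani, Sadeghi and Skoglund states that the best utility is $\frac12\epsilon_1\epsilon_2\sigma_{\max}^2(W)$ to second order, where $W$ is the normalized inverse of the leakage matrix. It also states that a binary $U$ solves the second-order problem, and that every solution is binary if $\epsilon_2>\epsilon_3$.

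We give a short, self-contained proof. The converse consists of one triangle inequality followed by an exchange of the two largest budgets. It treats all alphabet sizes at once, with no reduction to two letters and no case analysis, and the same inequality identifies the support of every maximizer.
\end{abstract}

\begin{IEEEkeywords}
multi-level leakage, point-wise measures, binary mechanisms, rearrangement inequality.
\end{IEEEkeywords}

\section{Introduction}
An agent holds a random variable (RV) $Y$ and passes a randomized version $U$ of it to a user. Since $Y$ is correlated with a private RV $X$, each letter $u_i$ of $U$ changes the user's belief about $X$. In the multi-level model of Zamani, Sadeghi and Skoglund \cite{ZSS}, this change is limited by a budget $\epsilon_i$ that depends on the letter, and the agent maximizes $I(U;Y)$ within these limits. Their main result \cite[Theorem 1]{ZSS} says that, for an invertible leakage matrix and small leakage, only the two largest budgets matter, and that they enter through their product.

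There is a simple reason for this. The changes of belief average to zero, so the change caused by $u_1$ has to be cancelled by the other letters, and none of those has a budget above $\epsilon_2$. In this paper we turn this observation into a proof.

\subsection{Related works}
Perfect privacy, where all budgets vanish, is treated in \cite{RG}. In \cite{ZOS}, the point-wise $\chi^2$ criterion with a common budget is introduced and analyzed with the local geometry of \cite{HZ}. The resulting quadratic problem is solved by a uniform binary $U$. Analogous results hold for sparse leakage \cite{sparse} and for $\alpha$-lift \cite{lift}. In these three problems the budget is the same for all letters, and the converse follows by bounding each letter separately. With unequal budgets, that argument gives $\epsilon_1^2$ instead of $\epsilon_1\epsilon_2$.

The only earlier argument that we know for unequal budgets is the one in \cite{ZSS}. It solves the two-letter problem by eliminating a variable and optimizing over two ranges of $P_U$. It then passes to $K$ letters by merging them into two groups, and returns to the merging step to find the support of the maximizers. We compare the two proofs in Section~\ref{sec:disc}.

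Our converse was suggested by the Bhatia--Davis inequality \cite{BD}, by which a real RV with mean zero and values in $[-\epsilon_2,\epsilon_1]$ has variance at most $\epsilon_1\epsilon_2$. In \cite{LM}, that inequality is extended to random vectors supported on a given compact set. The constraint here is of a different kind, since only one atom, in an arbitrary direction, may lie outside the ball of radius $\epsilon_2$. Neither result is used below.

\subsection{Contributions}
We prove all of \cite[Theorem 1]{ZSS}. The proof has two parts.

\subsubsection{Converse}
The new part is Lemma~\ref{lem:swap}. Its three-step chain replaces the two-case optimization, the merging argument and the support argument of \cite[Proposition 2, Lemma 1 and Corollary 1]{ZSS}.

\subsubsection{Approximation and achievability}
Propositions~\ref{prop:approx} and~\ref{prop:ach} use known arguments, which we write out so that nothing has to be quoted. The binary design is that of \cite{ZSS}. The facts about $W$ appear in \cite{HZ,ZOS} and, with the same Cauchy--Schwarz proof, in \cite[Lemma 2]{lift}. The Taylor expansion is that of \cite[Proposition 3]{ZOS}, and we keep its remainder explicit, as is done in \cite{lift}.

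\section{System Model and Problem Formulation}
Let $|\mathcal X|=|\mathcal Y|=N\geq2$, let the marginals $P_X$ and $P_Y$ be column vectors with positive entries, and let the column-stochastic leakage matrix $P_{X|Y}$ be invertible. We write $\sqrt{P_X}$ for the entry-wise square root, $[v]$ for the diagonal matrix with diagonal $v$, and $\|\cdot\|$ for the Euclidean norm. Information is measured in nats.

The disclosed data takes values in $\{u_1,\ldots,u_K\}$, where $K\geq2$, and the budgets satisfy $\epsilon_1\geq\cdots\geq\epsilon_K\geq0$. We take $\epsilon_1>0$, since otherwise invertibility forces zero utility. The privacy-utility trade-off is
\begin{align}\label{main}
g^{\chi}_{\epsilon_1,\ldots,\epsilon_K}(P_{XY})\triangleq
\sup_{\substack{P_{U|Y}:\ X-Y-U,\\ \chi^2(P_{X|U=u_i}\|P_X)\leq\epsilon_i^2,\ \forall i}} I(U;Y),
\end{align}
where $\chi^2(R\|P_X)=\sum_x(R(x)-P_X(x))^2/P_X(x)$, and letters of probability zero are unconstrained.

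\begin{remark}
The problem statement in \cite{ZSS} displays $\chi^2\leq\epsilon_i$. The parametrization and the theorem there correspond to $\chi^2\leq\epsilon_i^2$, which is also the convention of \cite{ZOS}, and we follow it. For the other convention, replace $\epsilon_i$ by $\sqrt{\epsilon_i}$ throughout.
\end{remark}

To state the quadratic problem of \cite{ZSS}, let
\[
W\triangleq[\sqrt{P_Y}]^{-1}P_{X|Y}^{-1}[\sqrt{P_X}],
\]
and let $\sigma\triangleq\sigma_{\max}(W)$ be its largest singular value. A \emph{design} is a probability vector $(P_1,\ldots,P_K)$ together with vectors $L_1,\ldots,L_K\in\mathbb R^N$ such that
\begin{align}\label{cons}
\|L_i\|\leq1,\qquad L_i\perp\sqrt{P_X},\qquad \sum_{i=1}^K P_i\epsilon_iL_i=0.
\end{align}
We call the last of these the \emph{balance condition}. The quadratic problem is
\begin{align}\label{quad}
\max_{\text{designs}}\ Q,\qquad\text{where}\quad Q\triangleq\frac12\sum_{i=1}^KP_i\epsilon_i^2\|WL_i\|^2.
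\end{align}

\section{Main Results}
We first relate \eqref{main} to \eqref{quad}, and then solve \eqref{quad}. From $P_{X|Y}P_Y=P_X$ and $\mathbf 1^TP_{X|Y}=\mathbf 1^T$ we have
\begin{align}\label{Wid}
W\sqrt{P_X}=\sqrt{P_Y},\qquad W^T\sqrt{P_Y}=\sqrt{P_X}.
\end{align}
The accuracy of the approximation is governed by $\delta\triangleq\epsilon_1\sigma/\sqrt{\min_yP_Y(y)}$.

\begin{proposition}\label{prop:approx}
Let $\delta<1$. The mechanisms that are feasible in \eqref{main} are exactly those obtained from designs by
\begin{align}\label{kernel}
P_{U|Y}(u_i|y)=P_i\bigl(1+t_i(y)\bigr),\qquad t_i\triangleq\epsilon_i[\sqrt{P_Y}]^{-1}WL_i.
\end{align}
For such a mechanism, $P_U(u_i)=P_i$ and
\begin{align}\label{sandwich}
\frac{Q}{1+\delta}\leq I(U;Y)\leq\frac{Q}{1-\delta}.
\end{align}
\end{proposition}

\begin{proof}
For a letter of positive probability, the Markov chain gives $P_{X|U=u_i}=P_{X|Y}P_{Y|U=u_i}$. Hence
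\begin{align}\label{post}
P_{X|U=u_i}=P_X+\epsilon_i[\sqrt{P_X}]L_i
\iff
P_{Y|U=u_i}=P_Y+\epsilon_i[\sqrt{P_Y}]WL_i.
\end{align}
The left equation gives $\chi^2(P_{X|U=u_i}\|P_X)=\epsilon_i^2\|L_i\|^2$. By Bayes' rule, the right equation is \eqref{kernel} with $P_i=P_U(u_i)$.

Given a feasible mechanism, let $P_i=P_U(u_i)$ and define $L_i$ by the left equation, taking $L_i=0$ if $P_i\epsilon_i=0$. Then \eqref{cons} holds because the posteriors of $X$ meet their budgets, sum to one and average to $P_X$.

Conversely, for any design we have $|t_i(y)|\leq\delta<1$ and, by balance, $\sum_iP_it_i=0$. So \eqref{kernel} is a channel. By \eqref{Wid},
\[
\sum_yP_Y(y)t_i(y)=\epsilon_i\sqrt{P_Y}^{\,T}WL_i=\epsilon_i\sqrt{P_X}^{\,T}L_i=0.
\]
Thus $P_U(u_i)=P_i$, and \eqref{post} shows that the budgets are met.

Finally, with $\phi(t)=(1+t)\ln(1+t)-t$, we have
\[
I(U;Y)=\sum_{i,y}P_iP_Y(y)\,\phi(t_i(y)),\qquad Q=\sum_{i,y}P_iP_Y(y)\,\frac{t_i(y)^2}{2}.
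\]
Since $\phi(0)=\phi'(0)=0$ and $\phi''(t)=1/(1+t)$, Taylor's theorem gives $\phi(t)=\frac{t^2}{2(1+\xi)}$ for some $\xi$ between $0$ and $t$. This proves \eqref{sandwich}.
\end{proof}

Next, we evaluate the binary design of \cite{ZSS}.

\begin{proposition}\label{prop:ach}
There is a unit vector $L^*\perp\sqrt{P_X}$ with $\|WL^*\|=\sigma$. The choice
\begin{align}\label{binary}
P_1=\frac{\epsilon_2}{\epsilon_1+\epsilon_2},\qquad P_2=\frac{\epsilon_1}{\epsilon_1+\epsilon_2},\qquad L_1=-L_2=L^*,
\end{align}
with $P_i=0$ and $L_i=0$ for $i\geq3$, is a design with $Q=\frac12\epsilon_1\epsilon_2\sigma^2$.
\end{proposition}

\begin{proof}
For every $v\in\mathbb R^N$, the Cauchy--Schwarz inequality gives
\[
\|W^{-1}v\|^2=\sum_x\Bigl(\sum_y\sqrt{P_{Y|X}(y|x)P_{X|Y}(x|y)}\;v(y)\Bigr)^2\leq\sum_{x,y}P_{X|Y}(x|y)v(y)^2=\|v\|^2.
\]
So all eigenvalues of $W^TW$ are at least $1$, and by \eqref{Wid} the unit vector $\sqrt{P_X}$ is an eigenvector with eigenvalue $1$. Extend it to an orthonormal eigenbasis. One of the other $N-1$ vectors has the largest eigenvalue $\sigma^2$, and we take it as $L^*$. In \eqref{binary} we have $P_1\epsilon_1=P_2\epsilon_2$, which gives balance, and $P_1\epsilon_1^2+P_2\epsilon_2^2=\epsilon_1\epsilon_2$, which gives the value of $Q$.
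\end{proof}

The following lemma is the whole converse.

\begin{lemma}\label{lem:swap}
Every design satisfies
\begin{align}\label{key}
Q\leq\frac12\sigma^2\epsilon_1\sum_{i=1}^KP_i\min\{\epsilon_i,\epsilon_2\}.
\end{align}
\end{lemma}

\begin{proof}
Let $A=P_1\epsilon_1\|L_1\|$ and $B=\sum_{i\geq2}P_i\epsilon_i\|L_i\|$. Balance and the triangle inequality give $A\leq B$. Therefore
\[
\frac{2Q}{\sigma^2}
\stackrel{(a)}{\leq}\epsilon_1A+\epsilon_2B
\stackrel{(b)}{\leq}\epsilon_2A+\epsilon_1B
\stackrel{(c)}{\leq}\epsilon_1\Bigl(P_1\epsilon_2+\sum_{i\geq2}P_i\epsilon_i\Bigr).
\]
Step (a) uses $\|WL_i\|^2\leq\sigma^2\|L_i\|^2\leq\sigma^2\|L_i\|$, and $\epsilon_i\leq\epsilon_2$ for $i\geq2$. Step (b) is the two-term rearrangement inequality $(\epsilon_1-\epsilon_2)(B-A)\geq0$. Step (c) uses $\|L_i\|\leq1$.
\end{proof}

We now obtain \cite[Theorem 1]{ZSS}, with an explicit error term.

\begin{theorem}\label{thm}
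Let $V\triangleq\frac12\epsilon_1\epsilon_2\sigma_{\max}^2(W)$.
\begin{enumerate}
\item The maximum in \eqref{quad} equals $V$, and the binary design \eqref{binary} attains it.
\item Every maximizer of \eqref{quad} has $P_i=0$ whenever $\epsilon_i<\epsilon_2$. If $\epsilon_2>\epsilon_3$, its support is exactly $\{u_1,u_2\}$.
\item If $\delta<1$, the RV $U^*$ defined by \eqref{kernel} and \eqref{binary} is feasible in \eqref{main}, and
\begin{align}\label{final}
\frac{V}{1+\delta}\leq I(U^*;Y)\leq g^{\chi}_{\epsilon_1,\ldots,\epsilon_K}(P_{XY})\leq\frac{V}{1-\delta}.
\end{align}
In particular, $g^{\chi}_{\epsilon_1,\ldots,\epsilon_K}(P_{XY})=V+O(\epsilon_1^2\epsilon_2)=V+o(\epsilon_1^2)$ as $\epsilon_1\to0$, where the implied constant depends only on $P_{XY}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The sum in \eqref{key} is at most $\epsilon_2$, so part 1 follows from Proposition~\ref{prop:ach}. That sum is strictly below $\epsilon_2$ if some letter with $\epsilon_i<\epsilon_2$ has $P_i>0$, which proves the first claim of part 2. If $\epsilon_2>\epsilon_3$, only $u_1$ and $u_2$ remain. Both must be used, since $V>0$ and balance forces $Q=0$ for a design supported on one letter. Part 3 follows from part 1 and Proposition~\ref{prop:approx}.
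\end{proof}

\section{Discussions}\label{sec:disc}
The proof is now complete. We add three comments on it.

\subsection{Why the letters are not merged}
The proof of \cite[Lemma 1]{ZSS} splits the letters of a maximizer into two groups, placing all but two of them arbitrarily. It assigns the budgets $\epsilon_1$ and $\epsilon_2$ to the groups and bounds $Q$ by the resulting two-letter expression. To apply the two-letter solution, one must also know that the merged pair is balanced, and this can fail.

For example, take budgets $(2\epsilon,\epsilon,\epsilon)$, probabilities $(\frac13,\frac13,\frac13)$ and $L_1=-L_2=-L_3=L^*$. This design is a maximizer. The groups $\{u_1,u_3\}$ and $\{u_2\}$ give the bound
\[
\frac12\sigma^2\Bigl(\frac23\cdot4\epsilon^2+\frac13\epsilon^2\Bigr)=\frac32V,
\]
which no design attains. A proof by merging therefore needs a further argument. Lemma~\ref{lem:swap} avoids the issue, because it never builds a second design and uses balance only through $A\leq B$. The same example shows that maximizers need not be binary when $\epsilon_2=\epsilon_3$.

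\subsection{Zero and widely separated budgets}
Letters that must be perfectly private need no separate treatment. In particular, if $\epsilon_2=0$ and $\delta<1$, then \eqref{final} gives zero utility. Moreover, the error in \eqref{final} is relative to $V$. Hence the approximation remains accurate when $\epsilon_2$ is of smaller order than $\epsilon_1$, and it is uniform in $K$.

\subsection{Scope}
As in \cite{ZSS}, exact optimality of a binary $U$ is asserted for the quadratic problem \eqref{quad}. For \eqref{main}, the binary mechanism is optimal up to the factor $(1-\delta)/(1+\delta)$. The linear programs in the second part of \cite{ZSS} concern a different problem, with $\ell_1$ leakage and a general leakage matrix, and are not considered here.

\section{Numerical Example}
Let $Y$ be a uniform bit, and let $P_{X|Y}$ be a binary symmetric channel with crossover probability $\frac14$. Then $W=P_{X|Y}^{-1}$, $\sigma=2$ and $L^*=\frac1{\sqrt2}[1,\,-1]^T$. For $K=3$ and budgets $(0.02,\,0.01,\,0.005)$, we have $V=4\times10^{-4}$ and $\delta=0.04\sqrt2$. The mechanism given by \eqref{kernel} and \eqref{binary} is
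\[
P_{U^*|Y}=\frac13\begin{bmatrix}1.04&0.96\\1.96&2.04\\0&0\end{bmatrix}.
\]
Its utility is $I(U^*;Y)\approx4.001\times10^{-4}$, and by \eqref{final} no feasible mechanism exceeds $4.24\times10^{-4}$.

\section{Conclusion}
We gave a short proof of the second-order privacy-utility trade-off under multi-level point-wise $\chi^2$ constraints with an invertible leakage matrix. By the triangle inequality, the letter with the largest budget carries at most half of the mean length of the posterior perturbation. This allows the two largest budgets to be exchanged in the upper bound. The optimal value and the support of every maximizer of the quadratic problem both follow from that exchange.

\begin{thebibliography}{9}

\bibitem{ZSS}
A.~Zamani, P.~Sadeghi, and M.~Skoglund, ``Privacy-utility trade-offs under multi-level point-wise leakage constraints,'' arXiv:2601.04815, 2026.

\bibitem{RG}
B.~Rassouli and D.~G\"und\"uz, ``On perfect privacy,'' \emph{IEEE J. Sel. Areas Inf. Theory}, vol.~2, no.~1, pp.~177--191, 2021.

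\bibitem{ZOS}
A.~Zamani, T.~J. Oechtering, and M.~Skoglund, ``A design framework for strongly $\chi^2$-private data disclosure,'' \emph{IEEE Trans. Inf. Forensics Security}, vol.~16, pp.~2312--2325, 2021.

\bibitem{HZ}
S.-L. Huang and L.~Zheng, ``Linear information coupling problems,'' arXiv:1206.3612, 2012.

\bibitem{sparse}
A.~Zamani, S.~Daei, P.~Sadeghi, and M.~Skoglund, ``Sparse point-wise privacy leakage: Mechanism design and fundamental limits,'' arXiv:2601.07523, 2026.

\bibitem{lift}
A.~Zamani, M.~A. Zarrabian, P.~Sadeghi, and M.~Skoglund, ``On privacy mechanism design under a bounded $\alpha$-lift leakage constraint with $\chi^2$-utility,'' arXiv:2610.13685, 2026.

\bibitem{BD}
R.~Bhatia and C.~Davis, ``A better bound on the variance,'' \emph{Amer. Math. Monthly}, vol.~107, no.~4, pp.~353--357, 2000.

\bibitem{LM}
T.~Lim and R.~J. McCann, ``Geometrical bounds for the variance and recentered moments,'' arXiv:2001.11851, 2020.

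\end{thebibliography}

\end{document}
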